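\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemstatement}{Problem Statement}

\newcommand{\real}{\mathbb{R}}
\newcommand{\setz}{\mathrm{Z}}
\newcommand{\setw}{\mathrm{W}}
\newcommand{\sete}{\mathrm{E}}
\newcommand{\half}{\mathcal{H}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\kone}{\mathcal{K}}
\newcommand{\reg}{\mathcal{R}}

\begin{document}
\title{The Triggering-Function Bound of Region-Based Self-Triggered Control: A Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main theorem of Delimpaltadakis and Mazo on region-based self-triggered control of perturbed nonlinear systems. The theorem turns an affine inequality for the derivative of a homogenized triggering function into an explicit upper bound on a cone. We rescale this inequality, rather than the system's flow, and integrate it once. No escape times, existence theory for differential inclusions, or scaling laws for reachable sets and inter-sampling times are needed. Besides the inequalities that define the bound's coefficients, we use only that the triggering function is continuously differentiable and negative at zero measurement error. The original statement requires two corrections: its cone must be reduced when the reference sphere rises above the range chosen for the homogenizing variable, and outside the cone the bound need not cross zero. We prove the bound at every point of the original cone where the original hypotheses imply it, give counterexamples at all its other points, and determine exactly where the zero crossing exists.
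\end{abstract}

\section{Introduction}
An event-triggered controller takes a new sample when a \emph{triggering function} of the state and the measurement error reaches zero \cite{tabuada}. Event-triggered control (ETC) therefore needs the state to be monitored at all times. Self-triggered control (STC) avoids this by computing, from the latest sample alone, a time before which the event cannot occur. Its central task is thus to bound the triggering function from above along trajectories that are not known.

For nonlinear systems, Anta and Tabuada \cite{tosample} showed that homogeneity makes inter-sampling times scale along rays. In \cite{isochrony}, they homogenized general systems by adding a variable, introduced \emph{isochronous manifolds} (the level sets of the inter-sampling time), and proposed to approximate them through bounds with linear dynamics. Delimpaltadakis and Mazo \cite{partitions} corrected and developed this method into a region-based STC scheme. For perturbed systems, Tiberi and Johansson \cite{tiberi} designed a self-triggered sampler that ensures ultimate boundedness, while Delimpaltadakis and Mazo \cite{source} extended the region-based scheme by means of differential inclusions (DIs).

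Here, we revisit the main theorem of the latter work \cite[Theorem 6.2]{source}, which constructs the upper bound $\mu$ that defines the regions. The only earlier proof that we know is the original one. It bounds the triggering function on reachable sets issuing from a spherical segment, up to an escape time, and then carries the result along rays by three scaling laws. We observe that the trajectories need not be moved. After multiplication by a constant, the theorem's hypothesis says that the triggering function is a subsolution of the scalar equation $\dot m=am+b$ that $\mu$ solves. The function $\mu$, the sets used in its construction, and the fact that these sets contain the state until the event occurs are due to \cite{source}. The integration is Gronwall's classical argument \cite{gronwall}.

In summary, we:
\begin{itemize}
\item prove the theorem directly, with no auxiliary lemma and under fewer assumptions, after correcting the domains of two of its claims,
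\item show by examples satisfying all hypotheses of \cite{source} that both corrections are necessary,
\item and deduce from the same computation that the region-based sampling times are safe on the corrected cone.
\end{itemize}

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and gradients are row vectors. Points of the half-space $\half:=\real^n\times(0,\infty)$ are written $p=(x,w)$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Results of \cite{source} are numbered as in its arXiv version.

\subsection{Perturbed Event-Triggered Control Systems}
Let $\zeta\in\real^n$ be the plant's state, $\varepsilon$ the last sample minus the current state, and $\upsilon$ the feedback law. Between two samples, $\xi=(\zeta,\varepsilon)$ obeys:
\begin{equation}\label{system}
\dot\xi=f_e(\xi,d):=\begin{bmatrix}f(\zeta,\upsilon(\zeta+\varepsilon),d)\\-f(\zeta,\upsilon(\zeta+\varepsilon),d)\end{bmatrix},
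\end{equation}
where the unknown signal $d$ takes values in a set $\Delta\subset\real^{m_d}$. An event occurs when the triggering function $\phi:\real^{2n}\to\real$ reaches zero.

\subsection{Homogenization and Inter-Sampling Times}
Fix degrees $\alpha,\theta>0$. Following \cite{isochrony,source}, add a constant variable $w>0$ and consider:
\begin{equation}\label{di}
\dot\xi\in\{w^{\alpha+1}f_e(\xi/w,u):u\in\Delta\},\qquad
\tilde\phi(\xi,w):=w^{\theta+1}\phi(\xi/w).
\end{equation}
The original system corresponds to $w=1$. A \emph{solution from $p=(x,w)$ on $[0,T]$} is an absolutely continuous function $\xi:[0,T]\to\real^{2n}$ with $\xi(0)=(x,0)$ that satisfies the DI almost everywhere. The worst-case value of the triggering function and the inter-sampling time are:
\begin{equation}\label{tau}
\begin{aligned}
S(p,t)&:=\sup\{\tilde\phi(\xi(t),w):\xi\text{ is a solution from $p$ on }[0,t]\},\\
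\tau(p)&:=\inf\{t>0:S(p,t)\geq0\}.
\end{aligned}
\end{equation}
For differentiable $\phi$, the rate of change of $\tilde\phi$ under the disturbance value $u$ is:
\begin{equation*}
L(z,w,u):=\frac{\partial\tilde\phi}{\partial z}(z,w)\,w^{\alpha+1}f_e(z/w,u)=w^{\alpha+\theta+1}\,\nabla\phi(z/w)\,f_e(z/w,u).
\end{equation*}
Since $z/w$ is unchanged when $(z,w)$ is divided by a number $\rho>0$, we have:
\begin{equation}\label{degrees}
\tilde\phi(z,w)=\rho^{\theta+1}\tilde\phi(z/\rho,w/\rho),\qquad
L(z,w,u)=\rho^{\alpha+\theta+1}L(z/\rho,w/\rho,u).
\end{equation}

\section{Problem Statement}\label{problem}
\begin{assumption}\label{assum1}
The function $\phi$ is continuously differentiable, and $\phi(x,0)<0$ for all $x\in\real^n$.
\end{assumption}
We now recall the construction of \cite{source}. Let $\setz\subset\real^n$ be a compact connected neighbourhood of the origin, and let $\setw=[\underline w,\overline w]$ with $0<\underline w<\overline w$. Put:
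\begin{equation}\label{sets}
\begin{aligned}
\Phi&:=\{x\in\real^n:\tilde\phi(x,x_0-x,w)\leq0\text{ for some }(x_0,w)\in\setz\times\setw\},\\
\sete&:=\{x_0-x:x_0\in\setz,\ x\in\Phi\},\qquad \Xi:=\Phi\times\sete\times\setw.
\end{aligned}
\end{equation}
Suppose that $\delta_0\geq0$, $\delta_1>0$ and $\varepsilon_\delta>0$ satisfy:
\begin{subequations}\label{deltas}
\begin{align}
L(z,w,u)&\leq\delta_0\tilde\phi(z,w)+\delta_1, &&\forall(z,w,u)\in\Xi\times\Delta,\label{delta_a}\\
\varepsilon_\delta&\leq\delta_0\tilde\phi(x,0,w)+\delta_1, &&\forall(x,w)\in\setz\times\setw,\label{delta_b}
\end{align}
\end{subequations}
and that $r>\underline w$ satisfies:
\begin{equation}\label{segment}
D_r:=\{(x,w):|(x,w)|=r,\ w\in\setw\}\subset\setz\times\setw.
\end{equation}
For $p=(x,w)\in\half$, we always write $\rho:=|p|/r$. The candidate bound is:
\begin{equation}\label{mu}
\mu(p,t):=\rho^{\theta+1}\begin{bmatrix}1&0\end{bmatrix}\mathrm{e}^{A\rho^\alpha t}\begin{bmatrix}h(p)\\ \delta_1\end{bmatrix},\quad
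A:=\begin{bmatrix}\delta_0&1\\0&0\end{bmatrix},\quad
h(p):=\tilde\phi(x/\rho,0,w/\rho).
\end{equation}
\begin{problemstatement}
Find points $p\in\half$ at which $\mu$ is guaranteed to have the four properties required by region-based STC:
\begin{subequations}\label{requirements}
\begin{align}
&\mu(p,0)<0,\label{req_a}\\
&\mu(p,t)\geq S(p,t)\quad\text{for all finite }t\in[0,\tau(p)],\label{req_b}\\
&\mu(\lambda p,t)=\lambda^{\theta+1}\mu(p,\lambda^\alpha t)\quad\text{for all }\lambda,t>0,\label{req_c}\\
&\mu(p,\cdot)\text{ has exactly one zero in }(0,\infty).\label{req_d}
\end{align}
\end{subequations}
\end{problemstatement}

\section{Overview of \cite{source}}\label{overview}
\subsection{The Original Statement}
In addition to the above, \cite{source} makes the following assumption. Our proof does not use it, but our counterexamples satisfy it.
\begin{assumption}\label{assum2}
The map $f_e$ is continuous, $\Delta$ is non-empty, compact and convex, and $\Phi$ is compact. On each compact set of sampled states, the time to the first event of \eqref{system} has a positive lower bound, independent of $d$.
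\end{assumption}
Theorem 6.2 of \cite{source} asserts \eqref{req_a}, \eqref{req_c} and \eqref{req_d} on $\half$, and \eqref{req_b} on the cone:
\begin{equation*}
\cone:=\{p\in\half:|x|^2+w^2\leq w^2r^2/\underline w^2\}=\{p\in\half:w/\rho\geq\underline w\}.
\end{equation*}

\subsection{The Original Proof}
Properties \eqref{req_a} and \eqref{req_c} are immediate. For \eqref{req_b}, the proof in \cite{source}:
\begin{enumerate}
\item invokes the existence and extendability theory of DIs;
\item applies a bounding lemma \cite[Lemma 6.1]{source}, obtained from the comparison lemma by minimizing the time of escape from $\Xi$ over all disturbance signals;
\item compares the escape time with $\tau$, which gives \eqref{req_b} on $D_r$;
\item passes from $D_r$ to a cone, using the scaling of reachable sets of homogeneous DIs \cite[Proposition 2.2]{source}, of inter-sampling times \cite[Theorem 5.2]{source}, and of $\mu$.
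\end{enumerate}
Property \eqref{req_d} is derived from monotonicity of $\mu$, with the details referred to \cite{partitions}.

Two points in this argument affect the statement. First, the rays through $D_r$ fill the cone:
\begin{equation*}
\kone:=\{p\in\half:p/\rho\in D_r\}=\{p\in\cone:w/\rho\leq\overline w\}.
\end{equation*}
The largest value of $w/\rho$ is $r$, so $\kone=\cone$ if and only if $r\leq\overline w$. This inequality holds in the numerical example of \cite{source} and is used tacitly in the proof, but it is not among the hypotheses. Second, monotonicity is inferred from \eqref{delta_b}, although $p/\rho$ need not lie in $\setz\times\setw$ when $p\notin\kone$. Section \ref{examples} shows that neither gap can be closed by a different argument.

\section{Region-Based STC from One Scalar Inequality}
\subsection{The Upper Bound on the Triggering Function}
The following is \cite[Theorem 6.2]{source}, with these two points corrected and Assumption \ref{assum2} removed.
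\begin{theorem}\label{main}
Let Assumption \ref{assum1} hold, let $\delta_0\geq0$, $\delta_1>0$, $\varepsilon_\delta>0$ and $r>\underline w$ satisfy \eqref{deltas} and \eqref{segment}, and define $\mu$ by \eqref{mu}. Then:
\begin{enumerate}
\item Properties \eqref{req_a} and \eqref{req_c} hold on $\half$.
\item Property \eqref{req_d} holds at $p\in\half$ if and only if $\delta_0h(p)+\delta_1>0$. In particular, it holds on $\kone$, and on all of $\half$ if $\delta_0=0$.
\item Property \eqref{req_b} holds on $\kone$.
\end{enumerate}
Hence, if $r\leq\overline w$, all four properties hold on the whole cone $\cone$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}
The idea is the following. Along a solution from $p\in\kone$, the sum $\zeta+\varepsilon$ remains equal to $x$. So, as long as $\tilde\phi$ is negative, the point $(\xi,w)/\rho$ belongs to $\Xi$ by definition. Evaluating \eqref{delta_a} at this point and multiplying by $\rho^{\alpha+\theta+1}$ gives:
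\begin{equation*}
\tfrac{d}{dt}\tilde\phi\leq\delta_0\rho^\alpha\tilde\phi+\delta_1\rho^{\alpha+\theta+1}.
\end{equation*}
The function $\mu(p,\cdot)$ has the same initial value and satisfies this relation with equality. As every solution is bounded by the same function, we need not know anything about the set of solutions.

\begin{remark}
Property \eqref{req_d} also holds on all of $\half$ if $r\leq\overline w$, the set $\setz$ contains $\{x:|x|\leq r\}$, and $\tilde\phi(x,0,w)$ is non-increasing in $w$. Indeed, for $p\notin\kone$ we then have $w/\rho<\underline w$, so $h(p)\geq\tilde\phi(x/\rho,0,\underline w)$ and \eqref{delta_b} applies. Under these conditions, which are met in the numerical example of \cite{source}, the original statement is recovered unchanged.
\end{remark}

\subsection{Sampling Times and Isochronous Manifolds}
For $p\in\kone$, the zero of $\mu(p,\cdot)$ is:
\begin{equation}\label{taudown}
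\tau^\downarrow(p)=\frac{1}{\delta_0\rho^\alpha}\ln\frac{\delta_1}{\delta_0h(p)+\delta_1}\quad\text{if }\delta_0>0,\qquad
\tau^\downarrow(p)=\frac{-h(p)}{\delta_1\rho^\alpha}\quad\text{if }\delta_0=0.
\end{equation}
In \cite{source}, the passage from \eqref{requirements} to safe sampling times relies on the arguments of a further theorem from \cite{partitions}. Here, it follows from the computation above.
\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{main}, $\tau^\downarrow(p)\leq\tau(p)$ for all $p\in\kone$. Moreover, for every $\tau_\star>0$:
\begin{enumerate}
\item If $p\in\kone$ and $\mu(p,\tau_\star)\leq0$, then $\tau_\star\leq\tau(p)$.
\item Each ray of $\kone$ contains exactly one point with $\mu(p,\tau_\star)=0$, and no point of that ray closer to the origin lies on the isochronous manifold $\{\tau=\tau_\star\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix.
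\end{proof}
The scheme of \cite{source} assigns an inter-sampling time $\tau_i$ to a region $\reg_i\subseteq\{p\in\cone:\mu(p,\tau_i)\leq0\}$. Thus, $\tau_i\leq\tau(p)$ on $\reg_i\cap\kone$, which is all of $\reg_i$ when $r\leq\overline w$.

\section{Examples}\label{examples}
Both examples use the plant $\dot\zeta=d$, with $\Delta=\{u\in\real^n:|u|\leq c\}$, and a polynomial triggering function with $\phi(x,e)\leq|e|^2-1$. No event of \eqref{system} occurs before time $1/c$. Hence, Assumptions \ref{assum1} and \ref{assum2} hold as soon as $\Phi$ is compact.

\subsection{The Bound Can Fail at Any Point of $\cone\setminus\kone$}
Take any $\alpha,\theta,\setz,\setw,r$ as in Section \ref{problem} with $r>\overline w$, and any $p=(x,w)\in\cone\setminus\kone$, so that $w/\rho>\overline w$. Choose:
\begin{equation*}
\phi(x,e)=|e|^2-1,\qquad\delta_0=1,\qquad\overline w^{\,\theta+1}<\delta_1<(w/\rho)^{\theta+1}.
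\end{equation*}
Then $\Phi$ is the closed $\overline w$-neighbourhood of $\setz$, so $\Xi$ is compact and independent of $c$. The right-hand sides of \eqref{deltas} are at least $\varepsilon_\delta:=\delta_1-\overline w^{\,\theta+1}>0$, whereas $L\leq2c\,\overline w^{\,\alpha+\theta}\max_{e\in\sete}|e|$ on $\Xi\times\Delta$. Thus, \eqref{deltas} holds for small $c>0$.

However, $\delta_0h(p)+\delta_1=\delta_1-(w/\rho)^{\theta+1}<0$. By \eqref{slope} in the Appendix, $\mu(p,\cdot)$ decreases strictly from a negative value, so \eqref{req_d} fails. The constant solution gives $S(p,t)\geq\mu(p,0)>\mu(p,t)$ for all $t>0$. Since $\tau(p)=1/(cw^\alpha)>0$, property \eqref{req_b} fails too.

For instance, take $n=\alpha=\theta=1$, $\setz=[-2,2]$, $\setw=[\tfrac12,1]$, $r=\delta_1=2$, $c=\tfrac1{10}$ and $p=(0,1)$. Then $\mu(p,t)=-\tfrac12(1+\mathrm e^{t/2})$ is always negative, although $\tau(p)=10$.

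\subsection{The Zero Crossing Can Fail Outside $\cone$, Even if $r\leq\overline w$}
Let $n=\alpha=\theta=c=r=1$, $\setz=[-1,1]$, $\setw=[\tfrac12,1]$ and $\phi(x,e)=e^2-1-(x+e)^4$. The set $\Phi$ is compact, being a projection of the compact set:
\begin{equation*}
\{(x,x_0,w)\in\real\times\setz\times\setw:(x_0-x)^2\leq w^2+x_0^4/w^2\}.
\end{equation*}
By compactness, \eqref{deltas} holds with $\delta_0=1$ and any sufficiently large $\delta_1$. For $|p|=1$, we have $h(p)=-w^2-(1-w^2)^2/w^2$, which tends to $-\infty$ as $w\to0$. By item 2 of Theorem \ref{main}, property \eqref{req_d} fails at these points for all small $w$, whichever $\delta_1$ was chosen.

\section{Conclusions}
The upper bound behind region-based STC for perturbed systems follows from integrating one rescaled scalar inequality along an arbitrary solution. Homogeneity enters only through the algebraic identities \eqref{degrees}. The bound and the resulting sampling times are valid on the cone generated by $D_r$, which is the cone of \cite{source} exactly when $r\leq\overline w$. An implementation should therefore check this inequality, or else intersect its regions with $\kone$.

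\appendix
\section*{Appendix}
\begin{proof}[Proof of Theorem \ref{main}]
Fix $p=(x,w)\in\half$, and put $m(t):=\mu(p,t)$, $a:=\delta_0\rho^\alpha\geq0$ and $b:=\delta_1\rho^{\alpha+\theta+1}$. Differentiating \eqref{mu}, and using \eqref{degrees} at $t=0$, we get:
\begin{equation}\label{ode}
\dot m=am+b,\qquad m(0)=\tilde\phi(x,0,w)<0.
\end{equation}

\emph{Item 1.} Property \eqref{req_a} is contained in \eqref{ode}. Replacing $p$ by $\lambda p$ multiplies $\rho$ by $\lambda$ and leaves $h(p)$ unchanged, which gives \eqref{req_c}.

\emph{Item 2.} By \eqref{ode}:
\begin{equation}\label{slope}
\dot m(t)=\mathrm e^{at}\dot m(0)=\mathrm e^{at}\rho^{\alpha+\theta+1}\big(\delta_0h(p)+\delta_1\big).
\end{equation}
If $\delta_0h(p)+\delta_1>0$, then $\dot m(t)\geq\dot m(0)>0$ for $t\geq0$, so $m$ has exactly one positive zero. Otherwise, $m(t)\leq m(0)<0$ for all $t\geq0$. The first case occurs if $\delta_0=0$. It also occurs if $p\in\kone$, by \eqref{delta_b} at the point $p/\rho\in\setz\times\setw$.

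\emph{Item 3.} Let $p\in\kone$, let $\xi=(\zeta,\varepsilon)$ be any solution from $p$ on an interval $[0,T]$, and put $v(t):=\tilde\phi(\xi(t),w)$. We show that:
\begin{equation}\label{key}
v<0\text{ on }[0,T)\quad\Longrightarrow\quad v(T)\leq m(T).
\end{equation}
If $T\leq\tau(p)$, the premise holds for every solution by \eqref{tau} and $v(0)<0$, so \eqref{key} gives \eqref{req_b}.

The two blocks of $f_e$ sum to zero, so $\varepsilon=x-\zeta$. Under the premise, for $t<T$ we have:
\begin{equation*}
\Big(\frac x\rho,\frac w\rho\Big)\in\setz\times\setw,\qquad
\tilde\phi\Big(\frac{\zeta(t)}\rho,\ \frac x\rho-\frac{\zeta(t)}\rho,\ \frac w\rho\Big)=\rho^{-\theta-1}v(t)<0.
\end{equation*}
Hence, $(\xi(t)/\rho,w/\rho)\in\Xi$ by \eqref{sets}. As $\phi$ is continuously differentiable, $v$ is absolutely continuous, and for almost every $t$ there is $u\in\Delta$ with $\dot v(t)=L(\xi(t),w,u)$. By \eqref{degrees} and \eqref{delta_a}:
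\begin{equation*}
\dot v=\rho^{\alpha+\theta+1}L(\xi/\rho,w/\rho,u)\leq\rho^{\alpha+\theta+1}\big(\delta_0\rho^{-\theta-1}v+\delta_1\big)=av+b.
\end{equation*}
Together with \eqref{ode}, this shows that $\mathrm e^{-at}(v(t)-m(t))$ is non-increasing on $[0,T]$. It vanishes at $t=0$, which proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $p\in\kone$ and $0<T<\tau^\downarrow(p)$, and take any solution from $p$ on $[0,T]$. If $v$ had a first zero $t_0\leq T$, then \eqref{key} on $[0,t_0]$ would give $0=v(t_0)\leq m(t_0)<0$. So $v$ stays negative, and \eqref{key} gives $v(T)\leq m(T)$. Taking the supremum over solutions, $S(p,T)\leq m(T)<0$. Therefore, $\tau^\downarrow(p)\leq\tau(p)$.

Since $m$ is strictly increasing, $\mu(p,\tau_\star)\leq0$ means that $\tau_\star\leq\tau^\downarrow(p)$, which gives item 1. By \eqref{taudown}, $\tau^\downarrow(\lambda p)=\lambda^{-\alpha}\tau^\downarrow(p)$. Thus, $\tau^\downarrow$ takes the value $\tau_\star$ exactly once on each ray of $\kone$, and closer to the origin we have $\tau\geq\tau^\downarrow>\tau_\star$. This gives item 2.
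\end{proof}

\begin{thebibliography}{9}
\bibitem{tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, 2007.
\bibitem{tosample} A.~Anta and P.~Tabuada, ``To sample or not to sample: Self-triggered control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~9, 2010. arXiv:0806.0709.
\bibitem{isochrony} A.~Anta and P.~Tabuada, ``Exploiting isochrony in self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~4, 2012. arXiv:1009.5208.
\bibitem{partitions} G.~Delimpaltadakis and M.~Mazo Jr., ``Isochronous partitions for region-based self-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~3, pp.~1160--1173, 2021. arXiv:1904.08788.
\bibitem{tiberi} U.~Tiberi and K.~H.~Johansson, ``A simple self-triggered sampler for perturbed nonlinear systems,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~10, pp.~126--140, 2013.
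\bibitem{source} G.~Delimpaltadakis and M.~Mazo Jr., ``Region-based self-triggered control for perturbed and uncertain nonlinear systems,'' arXiv:2005.00473, 2020.
\bibitem{gronwall} T.~H.~Gronwall, ``Note on the derivatives with respect to a parameter of the solutions of a system of differential equations,'' \emph{Annals of Mathematics}, vol.~20, no.~4, pp.~292--296, 1919.
\end{thebibliography}
\end{document}
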